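# A short proof of iterate convergence for strong descent methods in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga showed that a strong descent method has a trajectory of finite length when its convex objective grows at least like the $p$-th power of the distance to the minimizers. We prove this theorem, with the same constants, in three lines and without auxiliary lemmas. If a step removes a fraction $t$ of the optimality gap, it removes at least a fraction $t/p$ of the $p$-th root of the gap, and this decrease pays for the length of the step.

## 1 Introduction

Consider a proper, convex, lower semi-continuous function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ that attains its minimum $f^*$ on a set $X^*$. Fix $x^0$ in the domain of $f$ and write $S=\{x\mid f(x)\le f(x^0)\}$. The *slope* of $f$ at $x\in S$ is the length of the shortest subgradient,

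$$F'(x)=\min\{\|\gamma\|\mid \gamma\in\partial f(x)\}.$$

**Definition 1.** Fix $\alpha\in(0,1)$. A step $d$ from $x\in S$ is a *strong descent step* when

$$f(x+d)\le f(x)-\alpha F'(x)\|d\|.\tag{1}$$

A *strong descent algorithm* takes such steps, $x^{k+1}=x^k+d^k$, as long as $x^k\notin X^*$. The values of $f$ do not increase, so the iterates stay in $S$. Where $\partial f(x)$ is empty, the slope is $+\infty$ and (1) allows at most the null step. Null steps play no role in our estimates, so we may assume that every step starts at a point of finite slope.

**(H1) Growth condition.** For some $\beta>0$ and $p\ge1$,

$$f(x)\ge f^*+\beta\,\mathrm{dist}(x,X^*)^p\qquad\text{for all }x\in S.$$

Equivalently, $\mathrm{dist}(x,X^*)\le\mathcal R(x)$ on $S$, where

$$\mathcal R(x)=\left(\frac{f(x)-f^*}{\beta}\right)^{1/p}.$$

The main result of Gonzaga [6, Theorem 2] says that under (H1) each step lowers $\mathcal R$ by at least $\alpha/p$ times its length, so that the iterates converge. Section 2 contains a complete proof. Sections 3 and 4 treat constraints and examples, and are not needed for it.

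**Remark.** The formula for $\mathcal R$ is printed in [6] with $\beta$ outside the root. The radius constructed and used in the proof there is the one above. For $\beta\le1$, the estimates with the printed formula follow from ours. For large $\beta$ they can fail: $f(x)=100x^2$, $\beta=100$, $p=2$, $\alpha=1/2$ and $x^k=2^{-k}$ give length $1$ against a bound of $0.4$.

**Previous results.** We know two earlier routes to the theorem.

The first is the geometrical proof in [6, Section 2.2], from which we take the idea of tracking $\mathcal R$. It transfers the step to the ray that leaves the nearest minimizer and passes through the iterate. It then compares $f$, a chord of $f$ and the growth function at five points of that ray, in two lemmas.

The second, and the shortest we have found, has two stages. One first converts (H1) into a Łojasiewicz inequality,

$$\varphi'(f(x)-f^*)\,F'(x)\ge 1/p,\qquad \varphi(s)=(s/\beta)^{1/p}.$$

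Versions of this implication are due to Bolte, Daniilidis, Ley and Mazet [3, Theorem 30], to Attouch, Bolte, Redont and Soubeyran [2, Section 4.1], and to Bolte, Nguyen, Peypouquet and Suter [4, Theorem 5(ii)]. One then runs the length argument of Absil, Mahony and Andrews [1], which turns the derivative $\varphi'$ back into a difference of values of $\varphi$. This route is also written out in [6, Lemmas 1 and 2, Theorem 1].

Our proof is closest to the second route. Inequality (2) below is the starting point in [3, 4], and the concavity of the $p$-th root is used in both routes. What we remove is the passage to a derivative and back. Measuring the step in units of $\mathcal R(x)$ turns (1) directly into a contraction of the gap, of a kind familiar from the analysis of the Frank–Wolfe method [5]. It then suffices to take a root. No Łojasiewicz exponent, desingularizing function or construction on a ray has to be introduced. The gain is in economy: the theorem and its elementary ingredients are known.

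## 2 Analysis of the algorithm

Subtracting a constant from $f$, we take $f^*=0$ from now on. We use the inequality between the geometric and arithmetic means of $1-t$ and $1$, with weights $1/p$ and $1-1/p$:

$$(1-t)^{1/p}\le 1-t/p\qquad(0\le t\le1).\tag{AG}$$

**Theorem 1** (Gonzaga). *Under (H1), the iterates of any strong descent algorithm satisfy*

*(i)* $\ \mathcal R(x^k)-\mathcal R(x^{k+1})\ge\dfrac{\alpha}{p}\|d^k\|$ *at every step,*

*(ii)* $\ \displaystyle\sum_k\|d^k\|\le\frac{p}{\alpha}\,\mathcal R(x^0)$.

*In particular, the sequence $(x^k)$ is finite or converges.*

*Proof.* Write $x=x^k$ and $d=d^k$. Since $f(x)>0$, we can set $t=\alpha\|d\|/\mathcal R(x)$. Let $\gamma$ be the shortest subgradient at $x$ and $x^*$ the minimizer nearest to $x$. The subgradient inequality and (H1) give

$$f(x)\le\gamma^T(x-x^*)\le F'(x)\,\mathcal R(x).\tag{2}$$

Hence, by (1),

$$0\le f(x+d)\le f(x)-t\,F'(x)\,\mathcal R(x)\le(1-t)f(x).\tag{3}$$

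Thus $t\le1$. Dividing by $\beta$ and taking $p$-th roots,

$$\mathcal R(x+d)\le(1-t)^{1/p}\,\mathcal R(x)\le\Big(1-\frac tp\Big)\mathcal R(x)=\mathcal R(x)-\frac{\alpha}{p}\|d\|.\tag{4}$$

This is (i). Summing over $k$ gives (ii), because $\mathcal R\ge0$, and a sequence of finite length is a Cauchy sequence. □

## 3 Strong descent under convex constraints

Now let $f$ be minimized over a closed convex set $C$ containing $x^0$, with $X^*$, $f^*=0$, $S$ and (H1) all taken relative to $C$. In [6, Section 3], a step from $x\in S$ to $x+d\in C$ is called strong when

$$f(x+d)\le f(x)+\alpha F'_{\|d\|}(x),\qquad F'_\Delta(x)=\inf\{f'(x,w)\mid x+w\in C,\ \|w\|\le\Delta\},\tag{5}$$

where $f'(x,w)$ is the directional derivative. It is stated there that the theorem extends to these steps. That statement needs an additional hypothesis, as the following example shows.

Take $f(x)=x_1$ on $C=[0,1]\times[-1,1]$, so that (H1) holds with $\beta=p=1$, and let

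$$x^k=\big((1-\alpha)^k,\,(-1)^k\big).$$

Every step has length at least $2$, so $F'_{\|d^k\|}(x^k)=-(1-\alpha)^k$ and (5) holds with equality. Yet $(x^k)$ does not converge. The proof of [6, Lemma 5] moves a distance $\|d\|$ from $x$ in the direction of the nearest minimizer, and for a long step this can leave $C$.

Once such long steps are excluded, the argument of Section 2 applies.

**Theorem 2.** *Assume (H1), and let $K\ge1$. Suppose that each step starts at a point $x^k\notin X^*$, satisfies (5), and has $\|d^k\|\le K\mathcal R(x^k)$. Then the conclusions of Theorem 1 hold with $\alpha/K$ in place of $\alpha$.*

*Proof.* With $x$, $d$ and $x^*$ as before, put $s=\|d\|/(K\mathcal R(x))\le1$ and $w=s(x^*-x)$. Then $x+w\in C$ and $\|w\|\le\|d\|$. By convexity,

$$F'_{\|d\|}(x)\le f'(x,w)\le-s\,f(x).$$

So (5) gives $f(x+d)\le(1-t)f(x)$ with $t=(\alpha/K)\|d\|/\mathcal R(x)$. Take roots as in (4) and sum. □

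## 4 Examples

We return to the unconstrained problem, with (H1) in force. The first two applications are those of [6].

• **Armijo line searches.** Let $f$ be differentiable and $r,s\in(0,1)$. A step with $\nabla f(x)^Td\le-r\|\nabla f(x)\|\|d\|$ and $f(x+d)\le f(x)+s\nabla f(x)^Td$ satisfies (1) with $\alpha=rs$, so Theorem 1 applies.

• **Proximal steps.** Let $x\in S\setminus X^*$, and let $x+d$ minimize $y\mapsto f(y)+c\|y-x\|^2$, where $c>0$. Comparison with the nearest minimizer $x^*$ gives $\|d\|\le\|x-x^*\|\le\mathcal R(x)$, so $t=\|d\|/\mathcal R(x)\le1$. The point $y=x+t(x^*-x)$ lies within distance $\|d\|$ of $x$, and therefore

$$f(x+d)\le f(y)\le(1-t)f(x).$$

By (4), the conclusions of Theorem 1 hold with $\alpha=1$.

• **Sharpness.** Let $f(x)=|x_1|$ on $\mathbb{R}^2$ and $x^0=(1,0)$. Condition (H1) holds with $\beta=1$ and any $p\ge1$. For $t\in(0,1)$, the step

$$d=\Big(-t,\ \frac{t}{\alpha}\sqrt{1-\alpha^2}\Big)$$

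has length $t/\alpha$ and satisfies (1) with equality. For this step, (i) reads $1-(1-t)^{1/p}\ge t/p$. Letting $t\to0$ shows that the constant $\alpha/p$ in (i) cannot be increased, for any $\alpha$ and $p$. The example also shows that (AG), the only fact about powers used in our proof, is itself a special case of the theorem.
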